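# Feature preprocessing can be replaced by post-processing in differentially private optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent (DPSGD) performs poorly on badly centered or badly scaled features. The accepted remedy is to transform the features before the gradients are clipped and noised. Sun, Suresh and Menon proved that this helps in linear classification and concluded that it is necessary. We show that the fault lies with the update rule. We construct an update rule that sees only the ordinary noisy clipped gradients of the raw features. It reproduces, in total variation, the noisy gradients under any adaptively chosen affine preprocessing, up to a constant factor in each example's clipping threshold. The privacy cost grows by only a polylogarithmic factor. The result covers hinge, logistic and softmax classifiers, and also neural networks that begin with two dense layers, with arbitrary later layers and an arbitrary loss. For the hinge loss, it follows that raw DPSGD gradients suffice to obtain error proportional to the diameter of the features, and to learn every separable dataset with polylogarithmic dependence on the margin.

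## 1 Introduction

DPSGD (Abadi et al., 2016) has two parts. A *mechanism* clips the per-example gradients and releases their sum with Gaussian noise. An *update rule* decides where the next gradients are evaluated. Privacy depends only on the mechanism, so any update rule may be used. Momentum and the usual private version of Adam are examples of such post-processing.

The noise is isotropic, and it overwhelms directions in which the features vary little. Much work therefore changes the geometry *before* the noise is added, through private PCA, centering, whitening or preconditioned clipping. Sun et al. (2024) gave this practice a theoretical basis. They found a dataset on which DPSGD fails for every choice of hyperparameters, and they showed that private centering reduces the error from the scale of the largest feature norm to the scale of the diameter. They left open what happens beyond linear models.

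Their lower bound concerns the SGD update. One might expect it to hold for every update rule, since rescaling a noisy gradient amplifies the signal and the noise equally. This leads to our question:

> *Does feature preprocessing give access to anything that cannot be recovered from the noisy gradients of the raw features?*

For affine preprocessing, the answer is essentially no. Our results are as follows.

1. We give an update rule, DPSGD-P, that emulates any affine preprocessing at a polylogarithmic cost in privacy. The preprocessing may change at every step. The rule works for linear classifiers and for deep networks (Section 5).
2. For the hinge loss, we obtain the diameter bound of Sun et al. from raw gradients, up to logarithmic factors. We also learn any dataset with margin $\gamma$ from $\mathrm{poly}(d,\log(1/\gamma))/\varepsilon$ examples, up to logarithmic factors. The SGD update can require $\Omega(1/(\gamma\varepsilon))$ examples (Section 6).
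3. We show that two hypotheses are needed, by lower bounds that hold for all update rules. Logistic gradients must actually be clipped, and the intercept must be on the scale of the features (Section 7).

Section 2 sets up the problem, and Section 3 discusses earlier work and states the theorems. Section 4 introduces the idea on the counter-example of Sun et al. Proofs omitted from the main text are in the appendices.

## 2 Preliminaries

**Classification.** A dataset is $D=\{(x_i,y_i)\}_{i\in[n]}$ with $x_i\in\mathbb R^d$. The size $n$ is public. As usual, a public bound on the feature norms is available, and we choose units so that $\|x_i\|\le1$. This choice does not depend on the data. Write $\tilde x=(x,1)$, and let $e$ be the last basis vector of $\mathbb R^{d+1}$.

A model has parameters $\theta=(W,\omega)$, where $W\in\mathbb R^{k\times(d+1)}$ is its first layer. The last column of $W$ is the *bias*. The loss depends on $x$ and $W$ only through the pre-activation $W\tilde x$. The gradient of example $i$ therefore has the form
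$$
(\alpha_i\tilde x_i^\top,\ \alpha_i'),
$$
where $\alpha_i\in\mathbb R^k$ is the gradient in the bias and $\alpha_i'$ is the gradient in $\omega$. For a clipping norm $C$, its clipping factor is
$$
c_i=\min\{1,\ C/\|(\alpha_i\tilde x_i^\top,\alpha_i')\|\}.
$$
These quantities all depend on $\theta$.

**Assumption 1.** The model is one of the following.

- **(M1)** A binary linear classifier ($k=1$, $y=\pm1$), with the hinge loss and any $C$, or with the logistic loss and $C\le1/2$.
- **(M2)** Softmax regression with $k\ge2$ classes and $C\le1/2$.
- **(M3)** A network with loss $G(V\sigma(W\tilde x)+v,\omega',y)$, where $\omega=(V,v,\omega')$ is trained, and $G$ and $C$ are arbitrary. The activation satisfies $|u\sigma'(u)|\le\kappa_\sigma\sqrt{1+\sigma(u)^2}$ for some constant $\kappa_\sigma$.

In (M3), $G$ contains all later layers and the loss. The activation condition holds for ReLU, leaky ReLU, GELU, softplus, tanh and the sigmoid. In (M1) and (M2) we set $\kappa_\sigma=1$.

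**Differential privacy.** Neighboring datasets differ by the presence of one example's gradient. Releasing $T$ adaptively chosen clipped sums, each with noise $\mathcal N(0,C^2T\mu^{-2}I)$, is $\mu^2/2$-zCDP (Bun & Steinke, 2016). We call $\mu$ the *budget*. For $\varepsilon\le\log(1/\delta)$, the budget $\mu=\varepsilon/\sqrt{8\log(1/\delta)}$ gives $(\varepsilon,\delta)$-DP.

**Notations.** Norms are Euclidean or Frobenius unless marked otherwise. We write $\mathcal L(\theta,D)$ for the average loss and $\mathrm{diam}(D)=\max_{i,j}\|x_i-x_j\|$. The letter $\kappa$ denotes a sufficiently large absolute constant. For a precision parameter $B\ge10$, set
$$
L=\log B,\qquad \tau=4\sqrt L.
$$

## 3 Related work and our contribution

**Algorithm 1: DPSGD with an arbitrary update rule.**

For $t=1,\dots,T$:

1. Choose $\theta_t$ as any randomized function of the earlier releases.
2. Receive $\sum_i c_i(\alpha_i\tilde x_i^\top,\alpha_i')+\mathcal N(0,C^2T\mu^{-2}I)$, with the gradients evaluated at $\theta_t$.

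Return any randomized function of the releases.

**Changing the mechanism.** For linear models, DPSGD has excess loss proportional to the largest feature norm times the square root of the rank (Song et al., 2021). Sun et al. (2024) replace the norm by the diameter using private centering. Wang et al. (2024) also analyze centering, Chen et al. (2025) learn a normalization for private regression, and Hu et al. (2024) bound the privacy cost of non-private preprocessing. Asi et al. (2021) and Molina Van den Bosch et al. (2026) clip and add noise in a transformed geometry. All of these change what is clipped and noised.

**Changing the update rule.** Tang et al. (2024) and Shanmugam et al. (2026) post-process the standard releases. Ganesh et al. (2025) compare private adaptive optimizers and argue for scaling before privatizing. Menart & Nikolov (2025) prove lower bounds on the number of gradient evaluations made through a private oracle. We know of no earlier result showing that post-processing can match general affine preprocessing at nearly the same privacy cost.

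**What we emulate.** An affine preprocessing is a map $x\mapsto z=A\tilde x$. Training on the features $z_i$ with first layer $W'$ gives the same predictions as training on the raw features with $W=W'A$. The gradient in $(W',\omega)$ is $(\alpha_i z_i^\top,\alpha_i')$.

**Definition 1 (DPSGD with preprocessing).** At each of $T_0$ steps, the algorithm chooses a *query* $(\theta,A)$, with $A\in\mathbb R^{m\times(d+1)}$, as any randomized function of the earlier answers. It receives
$$
\sum_i c_i\big(\alpha_i\,\psi(A\tilde x_i)^\top,\ \alpha_i'\big)+\mathcal N(0,C^2T_0\mu_0^{-2}I). \tag{1}
$$
Here $\psi(z)=z$ when $\|z\|\le\sqrt2$. A longer vector is shrunk, by the rule in (3), to a positive multiple of itself with norm at most $\tau$.

Suppose the preprocessed features are again in the unit ball with an intercept, so $A\tilde x_i=(x_i',1)$ with $\|x_i'\|\le1$. The raw and preprocessed gradient norms then differ by a factor of at most $\sqrt2$. Thus (1) is DPSGD on the features $x_i'$, with each example clipped at some threshold in $[C/\sqrt2,\sqrt2C]$. It is exactly ordinary DPSGD on those features if their gradient norms are at most $C/\sqrt2$, or if $\|x_i'\|=\|x_i\|$ for all $i$.

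The matrix $A$ may magnify some directions enormously. We need only a finite-precision condition.

**Definition 2 (Regular query).** A query is *$B$-regular* if $\|\theta\|\le B$, $\|A\|_{\rm op}\le B$, and changing each bias coordinate by at most $B^{-4}$ changes every clipped per-example gradient by at most $C/B$.

The last condition is automatic for logistic and softmax regression when $B\ge\max\{k,1/C\}$. For the hinge loss, it holds unless some margin is within $B^{-4}$ of $1$. For a network with $k\le B$, it holds if the gradients are $CB^2$-Lipschitz in the bias on this small neighborhood. Only $\log B$ will affect the cost.

**Theorem 1 (Post-processing emulates preprocessing).** *Suppose Assumption 1 holds. Let $\mathcal P$ be any algorithm as in Definition 1, with $\mu_0\le1$. Let $\beta\in(0,1)$ and $B\ge\max\{10,k,1/C,\kappa_\sigma,\kappa(nT_0/\beta)^2\}$. There is an instance $\mathcal A$ of Algorithm 1, with the same model and clipping norm, with budget*
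$$
\mu=550\,(\log B)^{3/2}\mu_0
$$
*and $T=\mathrm{poly}(n,m,T_0,\log B,1/\beta)$ steps, such that for every dataset $D$,*
$$
\mathrm{TV}\big(\mathcal A(D),\mathcal P(D)\big)\le\beta+\Pr[\mathcal P(D)\text{ makes a query that is not }B\text{-regular}].
$$

The theorem transfers any high-probability guarantee of $\mathcal P$, whether or not the problem is convex. The update rule is explicit and runs in polynomial time.

In the next two results the preprocessing is not given in advance. It is itself learned from the raw gradients.

**Theorem 2 (The diameter bound without preprocessing).** *Consider the hinge loss. Suppose a minimizer $\theta^*=(w^*,b^*)$ gives some example a nonnegative score and some example a nonpositive score. Suppose we are given $\Delta\in(0,2]$, $U>0$ and $\rho\le d+1$ with $\mathrm{diam}(D)\le\Delta$, $\|w^*\|\le U$ and $\dim\mathrm{span}\{\tilde x_i\}\le\rho$. There is an $L=O(\log(2nd(U+1/U)/\Delta))$ such that, if $\mu\le1$ and $n\ge\kappa L^2\sqrt{d+L}/\mu$, an instance of Algorithm 1 with budget $\mu$ satisfies, with probability at least $0.9$,*
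$$
\mathcal L(\hat\theta,D)-\mathcal L(\theta^*,D)=O\!\left(L^{3/2}\,\frac{U\Delta\sqrt\rho}{n\mu}\right).
$$

The sign condition is the nontrivial-minimizer assumption of Sun et al. Up to logarithmic factors, the bound is the leading term of their upper bound, which they show is optimal in the worst case. Their result covers general margin losses and estimates the diameter privately. Ours is stated for the hinge loss, which is the loss in their counter-example, and takes $\Delta$ as a hyperparameter.

**Theorem 3 (Every separable dataset).** *Let $\gamma,\mu\in(0,1]$ and $\beta\in(0,1)$. There is a polynomial-time instance of Algorithm 1, with the hinge loss and budget $\mu$, with the following guarantee. Whenever a unit vector $\theta^*$ satisfies $y_i\langle\theta^*,\tilde x_i\rangle\ge\gamma$ for all $i$, it returns, with probability at least $1-\beta$, a linear classifier that misclassifies at most*
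$$
\mathrm{poly}\big(d,\log(n/(\beta\gamma))\big)/\mu
$$
*training examples.*

Guarantees of this form are known for private algorithms that repeatedly rescale the data (Kaplan et al., 2025; Ene et al., 2025). We do not improve their polynomials. The new point is that the unmodified DPSGD mechanism suffices.

**Origins of the technique.** Correlating a response with a random perturbation is the idea behind one-point gradient estimation (Flaxman et al., 2005). Private zeroth-order methods use it with a different mechanism, which clips loss differences (Zhang et al., 2024). Fowl et al. (2022) choose weights and biases so that gradients reveal information about examples, in an attack on federated learning. Abbe & Sandon (2020) emulate learning algorithms by gradient descent on specially designed networks, whereas our model is given. Our estimator combines two classical identities: Frullani's integral and the Chebyshev expansion of the logarithm.

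## 4 The counter-example revisited

In our units, the counter-example of Sun et al. is a pair of balanced datasets $D_+$ and $D_-$. In $D_\pm$, an example with label $y$ has features $(a,\pm y\Delta/2)$, where $a$ is common to all examples and $\Delta$ is tiny. The second coordinate of a clipped gradient has size at most $C\Delta/2$. When $n\varepsilon\Delta$ is small, the SGD update therefore sets the sign of the second weight almost at random.

Now take the hinge loss with $C=\sqrt2$, and evaluate the gradient at $w=(0,4/\Delta)$, $b=2$. On $D_+$ only the negative examples have nonzero gradients, so the bias gradient sums to $n/2$. On $D_-$ every example has a nonzero gradient, and the bias gradient sums to $0$. A single release distinguishes the datasets once $n\ge\kappa/\mu$, however small $\Delta$ is.

So the bias gradient can detect fine structure in the features. For Theorem 1 we must recover the whole matrix $\sum_i c_i\alpha_i z_i^\top$ from bias gradients, with almost no extra noise. Small perturbations of the weights would measure a derivative of $c_i\alpha_i$, and dividing by their size would amplify the noise. We instead choose the size of the perturbation uniformly on a logarithmic scale. After this averaging, each example's response has the same logarithmic shape, whatever the model is.

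## 5 A post-processing augmented DPSGD algorithm

Each model comes with a possibly random direction $\xi\in\mathbb R^k$ and a constant $\chi\le1/\sqrt2$.

| Model | $\xi$ | $\chi$ |
|---|---|---|
| (M1) | $1$ | $1/2$ |
| (M2) | $e_a-e_b$ for uniformly random distinct classes $a,b$ | $\sqrt{(k-1)/(2k)}$ |
| (M3) | $(1,\dots,1)$ | $0$ |

**Algorithm 2: DPSGD-P, answering one query $(\theta,A)$ of $\mathcal P$.**

1. **Probe.** For $j=1,\dots,N$, independently draw $g_j\sim\mathcal N(0,I_m)$, a copy $\xi_j$ of $\xi$, $X_j=\cos\Theta_j$ with $\Theta_j$ uniform on $[0,\pi]$, and $\lambda_j$ with $\log\lambda_j$ uniform on $[-12L,12L]$. Take one step of Algorithm 1 at
$$
\big(W+\lambda_j\xi_j(A^\top g_j-\tau X_je)^\top,\ \omega\big).
$$
Let $\hat b_j\in\mathbb R^k$ be the bias block of the release, divided by $C$.
2. **Correlate.** Set $w_j=24L\tau X_j$ and $Y=\frac1N\sum_j w_j\hat b_jg_j^\top$.
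3. **Correct.** Repeat steps 1 and 2 with $\theta=0$ to obtain $Y^0$.
4. **Other layers.** Take $N$ steps at $\theta$. Let $Y'$ be the average $\omega$-block, divided by $C$.
5. **Return** $C\big(Y+\frac{\chi}{1-\chi}Y^0,\ Y'\big)$. If possible, first add independent Gaussian noise so that the noise covariance, given the probes, equals $C^2T_0\mu_0^{-2}I$.

The total number of steps is $T=3NT_0$.

**The response of one example.** Fix $\theta$. Let $F_i(s)$ be the value of $c_i\alpha_i/C$ when the bias is shifted by $s\xi$, averaged over $\xi$. Clipping gives $\|F_i(s)\|\le1$. Let $F_i^0$ be the value of $c_i\alpha_i/C$ at $\theta=0$.

A probe changes the pre-activation of example $i$ by $\lambda\xi(\langle g,z_i\rangle-\tau X)$, where $z_i=A\tilde x_i$. Since the gradient depends on $W$ only through the pre-activation,
$$
\mathbb E[\hat b\mid g,X,\lambda]=\sum_iF_i\big(\lambda(\langle g,z_i\rangle-\tau X)\big). \tag{2}
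$$
Assumption 1 is used only to control $F_i$ far from zero.

**Lemma 1 (Appendix A).** *Let $B$ be as in Theorem 1. If $\|\theta\|\le B$ and $s\ge B^4$, then*
$$
\left\|\tfrac12\big(F_i(s)+F_i(-s)\big)-\chi F_i^0\right\|\le1/B.
$$

**From a logarithm to a linear function.** Let $X=\cos\Theta$ as above and define
$$
h(s)=-\tau\,\mathbb E\big[X\log|s-\tau X|\big].
$$
We use the classical expansions
$$
\log|\cos a-\cos\Theta|=-\log2-\sum_{j\ge1}\tfrac2j\cos(ja)\cos(j\Theta),
$$
$$
\log(\cosh a-\cos\Theta)=a-\log2-\sum_{j\ge1}\tfrac2j\exp(-ja)\cos(j\Theta)\qquad(a>0).
$$
Taking the inner product with $\cos\Theta$, and using that $h$ is odd, gives
$$
h(s)=\begin{cases}s,&|s|\le\tau,\\ s-\mathrm{sign}(s)\sqrt{s^2-\tau^2},&|s|>\tau.\end{cases}
$$
In particular, $h(s)$ has the sign of $s$ and $|h(s)|\le\min\{|s|,\tau\}$. We complete Definition 1 by setting
$$
\psi(z)=\mathbb E[h(\langle g,z\rangle)g]\qquad\text{for }\|z\|>\sqrt2. \tag{3}
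$$
By rotation invariance, this is a positive multiple of $z$ with norm at most $\min\{\|z\|,\tau\}$. The map $\psi$ is odd.

We will use Bessel's inequality: any random vector $Q$ satisfies $\|\mathbb E[Qg^\top]\|^2\le\mathbb E\|Q\|^2$. For $\|z\|\le\sqrt2$ and $s=\langle g,z\rangle$, it gives
$$
\|\mathbb E[h(s)g]-z\|\le\big(\mathbb E[s^2\mathbf 1\{|s|>\tau\}]\big)^{1/2}\le\big(12\cdot2\exp(-\tau^2/4)\big)^{1/4}\le3/B.
$$
Hence (3) holds for *all* $z$, up to an error of $3/B$.

**Averaging over scales.** The next lemma is the main step. Away from zero and infinity, it requires only that $F$ be bounded.

**Lemma 2.** *Let $F:\mathbb R\to\mathbb R^k$ be measurable with $\|F\|\le1$, and let $\bar F(s)=(F(s)+F(-s))/2$. Suppose vectors $f_0,f_\infty$ of norm at most $1$ satisfy*
$$
\|\bar F(s)-f_0\|\le1/B\quad(0\le s\le B^{-4}),\qquad\|\bar F(s)-f_\infty\|\le1/B\quad(s\ge B^4).
$$
*Let $\|z\|\le2B$. Draw $g,X,\lambda$ as in Algorithm 2, and put $Z=\langle g,z\rangle-\tau X$ and $w=24L\tau X$. Then*
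$$
\left\|\mathbb E[wF(\lambda Z)g^\top]-(f_0-f_\infty)\psi(z)^\top\right\|=O(L^{3/2}/B).
$$

*Proof.* The map $(g,X)\mapsto(-g,-X)$ preserves the distribution and the product $wg$, and it negates $Z$. We may therefore replace $F$ by $\bar F$. Integrating over $\lambda$ gives
$$
\mathbb E[wF(\lambda Z)g^\top]=\tau\,\mathbb E[X\,I(|Z|)g^\top],\qquad I(u)=\int_{uB^{-12}}^{uB^{12}}\bar F(s)\frac{ds}{s}.
$$
In $I(u)-I(1)$ the intermediate scales cancel:
$$
I(u)-I(1)=\int_{B^{12}}^{uB^{12}}\bar F(s)\frac{ds}s-\int_{B^{-12}}^{uB^{-12}}\bar F(s)\frac{ds}s=(f_\infty-f_0)\log u+\mathrm{err}(u).
$$
We always have $\|\mathrm{err}(u)\|\le4|\log u|$. For $B^{-8}\le u\le B^8$, the hypotheses give $\|\mathrm{err}(u)\|\le2|\log u|/B$.

The term $I(1)$ contributes nothing, because $\mathbb E[Xg]=0$. By the definition of $h$, the logarithmic term contributes
$$
(f_0-f_\infty)\,\mathbb E[h(\langle g,z\rangle)g]^\top,
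$$
which is within $6/B$ of $(f_0-f_\infty)\psi(z)^\top$.

It remains to bound the error term. An interval of length $2a$ has probability at most $\sqrt a$ under the law of $X$. Together with Markov's inequality, this gives
$$
\Pr[|Z|\le u]\le\sqrt u,\qquad\Pr[|Z|\ge u]\le(2B+\tau)/u.
$$
Therefore $\mathbb E\log^4|Z|=O(L^4)$ and $\Pr[|Z|\notin[B^{-8},B^8]]\le2B^{-4}$. By Cauchy–Schwarz, $\mathbb E\|\mathrm{err}(|Z|)\|^2=O(L^2/B^2)$. Bessel's inequality bounds the contribution of the error by $O(\tau L/B)$. ∎

**Matching the noise.** Each estimate combines $N$ releases whose noise variance is proportional to $N$. The averaged noise therefore does not grow with $N$, while the sampling error of the probes vanishes. No factor of the dimension appears in the noise, because $\mathbb E[gg^\top]=I$.

**Proof of Theorem 1.** Fix a $B$-regular query, and divide all answers by $C$.

*Mean.* Regularity and Lemma 1 allow us to apply Lemma 2 to each $F_i$, with $f_0=F_i(0)$ and $f_\infty=\chi F_i^0$. By (2),
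$$
\mathbb EY=\sum_i(F_i(0)-\chi F_i^0)\psi(z_i)^\top+O(nL^{3/2}/B).
$$
In (M3) we have $\chi=0$, and $Y^0$ is not used. In (M1) and (M2), the query $(0,A)$ is also regular, so
$$
\mathbb EY^0=(1-\chi)\sum_iF_i^0\psi(z_i)^\top+O(nL^{3/2}/B).
$$
Since $\chi/(1-\chi)\le3$, the mean of $Y+\frac\chi{1-\chi}Y^0$ is within $O(nL^{3/2}/B)$ of $\sum_iF_i(0)\psi(z_i)^\top$. This is the mean of the first block of (1). The mean of $Y'$ is exactly that of the second block.

Put $K^2=\mathbb Ew^2=(24L\tau)^2/2$, so that $1\le K\le68L^{3/2}$. The noiseless part of $\hat b_j$ has norm at most $n$. The conditional mean of $Y$ given the probes thus has mean squared distance at most $n^2K^2m/N$ from $\mathbb EY$. The same holds for $Y^0$.

*Covariance.* Each release has noise variance $T/\mu^2=3NT_0/\mu^2$ per coordinate. Given the probes, the rows of $Y$ are independent Gaussians with covariance $(3T_0/\mu^2)S$, where
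$$
S=\frac1N\sum_jw_j^2g_jg_j^\top,\qquad\mathbb ES=K^2I.
$$
Chebyshev's inequality in the Frobenius norm gives
$$
\Pr[S\not\preceq2K^2I]\le\frac{\mathbb E[w^4\|g\|^4]}{NK^4}\le\frac{5m^2}{N}.
$$
The same bound holds for $Y^0$. Outside these two events, each row of $Y+\frac\chi{1-\chi}Y^0$ has covariance at most $60K^2T_0\mu^{-2}I$. The block $Y'$ is independent and has covariance $3T_0\mu^{-2}I$. Since $\mu\ge8K\mu_0$, step 5 can make the covariance exactly $T_0\mu_0^{-2}I$.

*Total variation.* Two Gaussians with this common covariance are at total variation distance at most the distance between their means, because $T_0\mu_0^{-2}\ge1$. Averaging over the probes, the emulated answer is within
$$
O\!\left(\frac{nL^{3/2}}B+nL^{3/2}\sqrt{\frac mN}+\frac{m^2}N\right)
$$
of (1) in total variation. This is at most $\beta/T_0$ for our choice of $B$ and for $N=\lceil\kappa L^3(nmT_0/\beta)^2\rceil$.

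Let $\mathcal A$ run $\mathcal P$ and answer its queries by Algorithm 2. Couple this run with the true run of $\mathcal P$, one answer at a time, until a query is irregular. A union bound over the $T_0$ answers proves the theorem. ∎

The proof uses only the mean and the norm bound of the noiseless release. It therefore also applies, at the same noise level, when the sum is replaced by $n$ times the average over a uniformly random minibatch. Privacy never depends on regularity, since Algorithm 2 accesses the data only through Algorithm 1.

## 6 Consequences for linear classification

Take the hinge loss with $C=\sqrt2$, so that every $c_i=1$. Write $a_i=y_i\tilde x_i$. The negated answer to a query $(\theta,A)$ is
$$
\sum_{i:\langle\theta,a_i\rangle<1}\psi(Aa_i)+\mathcal N(0,2T_0\mu_0^{-2}I). \tag{4}
$$
By Theorem 1, it suffices to design algorithms that use (4).

**Centering.** Setting the weights to zero and the bias to $-2$ or $2$ selects one class. Two queries therefore estimate the mean of the features in any affine frame. We repeatedly halve a ball containing the data, in the manner of Biswas et al. (2020), and then run noisy gradient descent in the centered frame. This proves Theorem 2 (Appendix B).

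**Repeated rescaling.** For Theorem 3, we maintain an ellipsoid containing a ball of perfect classifiers and use its shape as the matrix $A$. If its center makes many mistakes, a nearby query returns a vector much longer than the noise. That vector gives a shallow cut for the ellipsoid method (Grötschel et al., 1988). The proof is in Appendix C.

## 7 Lower bounds

Theorem 1 assumes that logistic gradients are clipped and that the features are no larger than the intercept. Neither assumption can be dropped.

**Theorem 4.** *The following hold for every instance of Algorithm 1 with a binary linear model and budget $\mu\le1$, whatever classifier it returns.*

*(a) Take the logistic loss and $C\ge\sqrt2$, so no gradient is clipped. Let $d=1$ and $0<\Delta\le2$. Let half the features equal $\Delta/2$ and half equal $-\Delta/2$, with labels $y_i=s\,\mathrm{sign}(x_i)$. For some $s\in\{\pm1\}$, the expected classification error is at least $1/2-n\mu\Delta/10$.*

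*(b) Drop the normalization $\|x\|\le1$, and allow any loss and any $C$. Let $d\ge2$, and draw examples independently with $y$ uniform and $x=(Ru,sy)$, where $u$ is uniform on the unit sphere of $\mathbb R^{d-1}$. For some $s\in\{\pm1\}$, the expected test error is at least*
$$
\frac12-n\mu\left(\frac1R+\frac1{\sqrt{d-1}}\right).
$$

The proof is in Appendix D. In both cases, one gradient step recovers $s$ from $O(1/\mu)$ examples after a fixed linear preprocessing: multiply by $2/\Delta$ in (a), and delete the first $d-1$ coordinates in (b).

Part (a) shows that clipping can make gradients *more* informative. With $C=\sqrt2$, every update rule needs $\Omega(1/(\mu\Delta))$ examples. With $C=1/2$, Theorem 1 emulates that one preprocessed step, and the dependence on $1/\Delta$ becomes polylogarithmic.

## 8 Discussion

For the models of Assumption 1, the standard DPSGD mechanism already provides what affine preprocessing provides, up to a polylogarithmic factor in the privacy budget and the clipping convention of Definition 1. The counter-example of Sun et al. is a limitation of the SGD update and does not extend to all update rules.

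Our result concerns the trade-off between privacy and accuracy. The emulation takes polynomially many extra steps and evaluates gradients far from the model being trained, and we have not tested it experimentally. When the data pipeline can be changed, preprocessing remains the cheaper computation. It is open whether a rule with few probes can obtain a similar benefit, and what the optimal power of $\log B$ is.

## A Proof of Lemma 1

Drop the index $i$. Every coordinate of $t=W\tilde x$ has absolute value at most $\sqrt2B$.

**(M1).** Write the loss as $\phi(yt)$. Then
$$
F(s)=-y\min\{|\phi'(y(t+s))|/C,\ 1/\|\tilde x\|\}.
$$
For $|s|\ge B^4$, the slope $|\phi'|$ is within $\exp(-B)$ of $1$ if $ys<0$, and within $\exp(-B)$ of $0$ if $ys>0$. So $(F(s)+F(-s))/2$ is within $\exp(-B)/C\le1/B$ of
$$
-\tfrac y2\min\{1/C,\ 1/\|\tilde x\|\}.
$$
This equals $F^0/2$. For the hinge loss, the reason is that $|\phi'(0)|=1$. For the logistic loss, $|\phi'(0)|/C\ge1\ge1/\|\tilde x\|$, so both minima equal $1/\|\tilde x\|$.

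**(M2).** Here $\alpha=\mathrm{softmax}(t+s\xi)-e_y$, and $c\alpha/C$ is a $(1/C)$-Lipschitz function of $\alpha$. For $\xi=e_a-e_b$ and $s\ge B^4$, the softmax is within $\exp(-B)$ of $e_a$. Hence $c\alpha/C$ is within $1/B$ of $(e_a-e_y)/(\sqrt2\|\tilde x\|)$, including when $a=y$. The law of $\xi$ is symmetric, so averaging shows that both $F(s)$ and $F(-s)$ are within $1/B$ of
$$
\frac{\mathbf 1/k-e_y}{\sqrt2\,\|\tilde x\|}.
$$
At $\theta=0$ we have $\alpha=\mathbf 1/k-e_y$, with norm $\sqrt{1-1/k}\ge C$. Thus $F^0=(\mathbf 1/k-e_y)/(\sqrt{1-1/k}\,\|\tilde x\|)$, and the displayed vector is $\chi F^0$.

**(M3).** Let $t'=t+s\mathbf 1$, and let $q$ be the gradient of $G$ in its first argument. Then $\alpha=\sigma'(t')\odot V^\top q$. If $q=0$, then $F(s)=0$. Otherwise, the gradient in $(V,v)$ alone has norm $\|q\|\sqrt{1+\|\sigma(t')\|^2}$. Since $c/C$ is at most the inverse of the gradient norm, for $|s|\ge B^4$ we get
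$$
\|F(s)\|\le\|V\|_{\rm op}\max_j\frac{|\sigma'(t_j')|}{\sqrt{1+\sigma(t_j')^2}}\le\frac{B\kappa_\sigma}{\min_j|t_j'|}\le\frac{2}{B^2}\le\frac1B. \qquad∎
$$

## B Proof of Theorem 2

Let $B=\kappa(2nd(U+1/U)/\Delta)^{10}$, $\mu_0=\mu/(550L^{3/2})$ and $T_1=\lceil(n\mu_0)^2\rceil$. We describe an algorithm that uses (4), and then apply Theorem 1 with $\beta=0.01$.

**Locating the features.** We maintain a ball with center $o$ and radius $r$ that contains every $x_i$. Start with $o=0$ and $r=1$. While $r\ge4\Delta$, perform the following round.

Take $A\tilde x=(x-o)/r$. The noiseless answers at $\theta=-2e$ and $\theta=2e$ are, respectively,
$$
\sum_{y_i=1}(x_i-o)/r\qquad\text{and}\qquad-\sum_{y_i=-1}(x_i-o)/r.
$$
Their difference, divided by $n$, is $(\bar x-o)/r$, where $\bar x$ is the feature mean. Move $o$ to the resulting estimate of $\bar x$, and halve $r$.

The number of rounds $J\le L$ is known in advance. If $J>0$, repeat each query $\lceil T_1/J\rceil$ times and average the answers. The condition on $n$ gives $T_1\ge J$. Counting the $T_1$ descent steps below, we have $T_1\le T_0\le5T_1$.

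Each estimate of $(\bar x-o)/r$ has Gaussian noise with standard deviation $O(\sqrt J/(n\mu_0))$ per coordinate. By the condition on $n$, all these noise vectors have norm at most $1/4$ with probability at least $0.99$. On this event, every feature is within $\Delta+r/4\le r/2$ of the new center, so the invariant is maintained. At the end, $\min\{1,2\Delta\}\le r<4\Delta$.

**Descent.** Condition on that event, and set $z_i=A\tilde x_i=((x_i-o)/r,1)$. Then $1\le\|z_i\|\le\sqrt2$, and the $z_i$ span a space of dimension at most $\rho$. The vector
$$
u^*=(rw^*,\ b^*+\langle w^*,o\rangle)
$$
satisfies $A^\top u^*=\theta^*$. By the sign condition, the score of $\theta^*$ vanishes somewhere in the convex hull of the features. That point is within $r$ of $o$, so $|b^*+\langle w^*,o\rangle|\le Ur$ and $\|u^*\|\le\sqrt2Ur$.

The query $(A^\top u,A)$, divided by $-n$, gives a subgradient of $u\mapsto\mathcal L(A^\top u,D)$ plus Gaussian noise. The noise variance per coordinate is $2T_0/(n\mu_0)^2\in[2,20]$. Run $T_1$ steps of gradient descent from $u_0=0$ with step size $\eta=Ur/\sqrt{\rho T_1}$. Return $\hat\theta=A^\top\bar u$, where $\bar u$ is the average of the queried iterates.

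As in Song et al. (2021), the loss and its subgradients depend only on the projection of $u$ onto the span of the $z_i$. The standard subgradient bound for the projected iterates gives
$$
\mathbb E\,\mathcal L(\hat\theta,D)-\mathcal L(\theta^*,D)\le\frac{\|u^*\|^2}{2\eta T_1}+\frac\eta2(2+20\rho)=O\!\left(\frac{U\Delta\sqrt\rho}{n\mu_0}\right).
$$
By Markov's inequality, a bound of the same order holds with probability at least $0.95$.

**Regularity.** On the same event, $\|A\|_{\rm op}=O(1/\Delta)\le B$ throughout. The locating queries and the query at $u_0$ are regular. We have $\mathbb E\max_t\|u_t\|=O(\eta T_1\sqrt d)=O(Un\sqrt d)$, so every $\|A^\top u_t\|\le B$ except with probability $0.01$. For $t\ge1$, the margin $y_i\langle u_t,z_i\rangle$ is, given $u_{t-1}$, Gaussian with standard deviation at least $\eta\ge1/B$. The probability that any margin lies within $B^{-4}$ of $1$ is at most $nT_1B^{-3}\le0.01$.

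The algorithm thus fails with probability at most $0.06$, and makes an irregular query with probability at most $0.03$. By Theorem 1, its emulation fails with probability at most $0.1$. ∎

## C Proof of Theorem 3

Let $p=d+1$, and let $\mathcal K$ be the unit ball centered at $3\theta^*/\gamma$. Every $\theta\in\mathcal K$ satisfies $\langle\theta,a_i\rangle\ge1$ for all $i$. We maintain an ellipsoid
$$
\{\theta_c+A^\top u:\|u\|\le1\}\supseteq\mathcal K,
$$
starting from the ball of radius $r_0=1+3/\gamma$ about the origin. We run at most $J=\lceil8p(p+1)\log r_0\rceil+1$ rounds.

Each update below multiplies $A$ by a matrix with singular values in $[1/2,2]$. With $H=J+\lceil\log_2r_0\rceil+1$, we therefore always have $2^{-H}\le\|Aa_i\|\le2^H$.

**Queries.** Put $v_i=Aa_i/\|Aa_i\|$. Some integer $|l|\le H$ has $2^l\|Aa_i\|\in[1/\sqrt2,\sqrt2]$. Hence
$$
\sum_{|l|\le H}\psi(2^lAa_i)=\pi_iv_i\qquad\text{with }\pi_i\ge1/\sqrt2.
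$$
Let $\lambda=1/(8p)$. In each round, take the $2p$ points $u=\pm\lambda e_j+\zeta$, where $\zeta$ is uniform in the ball of radius $\lambda/(4p)$. For each $u$, sum the answers (4) to the queries $(\theta_c+A^\top u,2^lA)$ over $|l|\le H$. This gives a noisy version $\hat q(u)$ of
$$
q(u)=\sum_{i:t_i(u)<1}\pi_iv_i,\qquad t_i(u)=\langle\theta_c+A^\top u,a_i\rangle.
$$
There are at most $T_0=2p(2H+1)J$ queries. With probability at least $1-\beta/3$, every error $\|\hat q(u)-q(u)\|$ is at most
$$
\nu=\kappa\sqrt{HT_0(p+\log(T_0/\beta))}/\mu_0.
$$
Assume this event. For any point $\theta_c+A^\top u'$ of $\mathcal K$, we have $\langle u'-u,v_i\rangle\ge(1-t_i(u))/\|Aa_i\|$. Therefore
$$
\langle u'-u,q(u)\rangle\ge\frac1{\sqrt2}\sum_i\frac{(1-t_i(u))_+}{\|Aa_i\|}\ge0. \tag{5}
$$
Also $\|u\|\le2\lambda$ and $\|u'-u\|\le2$.

**Stopping.** If every $\|\hat q(u)\|\le16p\nu$, return $\theta_c$. Suppose that $M$ examples have $\langle\theta_c,a_i\rangle\le0$. For each of them, the summand in (5) is at least $(-\langle u,v_i\rangle)_+$. Summed over the $2p$ choices of $u$, this is at least $\lambda\|v_i\|_1-\lambda/4\ge3\lambda/4$. So (5) gives $\sum_u2\|q(u)\|\ge\lambda M/2$, and some $u$ has $\|q(u)\|\ge M/(64p^2)$. It follows that
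$$
M\le64p^2(16p+1)\nu. \tag{6}
$$

**Cutting.** Otherwise, some $\hat q=\hat q(u)$ has norm greater than $16p\nu$. By (5), every point of $\mathcal K$ satisfies
$$
\langle u',\hat q\rangle\ge\langle u,\hat q\rangle-2\nu\ge-\|\hat q\|/(2p).
$$
By the shallow-cut formula, this part of the unit ball lies in the ellipsoid centered at $\hat q/((2p+2)\|\hat q\|)$ with semi-axis $(2p+1)/(2p+2)$ along $\hat q$ and semi-axes $\sqrt{(p^2-1/4)/(p^2-1)}$ in the other directions. Replace the current ellipsoid by the image of this one. The logarithm of the volume changes by at most
$$
-\frac1{2(p+1)}+\frac3{8(p+1)}=-\frac1{8(p+1)}.
$$
The ellipsoid always contains a unit ball, so the algorithm stops within $J$ rounds.

**Regularity.** All queried parameters and matrices have norm at most $2^{O(H)}$. Because of the perturbation $\zeta$, each $t_i(u)$ has conditional density at most $\mathrm{poly}(p)2^H$. We can thus choose $B$ with $\log B=O(H+\log(nT_0/\beta))$ so that all queries are regular with probability at least $1-\beta/3$.

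Apply Theorem 1 with error $\beta/3$ and $\mu_0=\mu/(550L^{3/2})$. The quantities $H$, $T_0$ and $L$ are polynomial in $d$ and $\log(n/(\beta\gamma))$, so (6) proves the theorem. ∎

## D Proof of Theorem 4

**(a)** The summed logistic gradient is
$$
\sum_i\left(\frac1{1+\exp(-\langle\theta,\tilde x_i\rangle)}-\frac{1+y_i}2\right)\tilde x_i.
$$
At every $\theta$, its values on the two datasets differ by a vector of norm $n\Delta/2$. By the chain rule, the KL divergence between the two transcripts is
$$
\frac{\mu^2(n\Delta/2)^2}{2C^2}\le\frac{(n\mu\Delta)^2}{16}.
$$
Pinsker's inequality bounds their total variation distance by $n\mu\Delta/5$. The errors of any fixed classifier on the two datasets sum to $1$, which gives the claim.

**(b)** Let $d'=d-1$. Fix $s$, the labels and the internal randomness of the algorithm. Represent the releases as rescaled increments of a process
$$
dY_t=b_t\,dt+d\mathsf W_t,\qquad0\le t\le\mu^2,
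$$
where $\mathsf W$ is Brownian motion and each step occupies an interval of length $\mu^2/T$. The drift $b_t$ is the current clipped sum divided by $C$. Thus $b_t=\sum_ia_{i,t}\tilde x_i/\|\tilde x_i\|$ for scalars $|a_{i,t}|\le1$.

Let $\mathcal F_t$ be the history of $Y$. The innovation form of Girsanov's theorem for a bounded drift (Liptser & Shiryaev, 2001, Chapter 7) states that
$$
\mathrm{KL}(Y\,\|\,\mathsf W)=\frac12\int_0^{\mu^2}\mathbb E\big\|\mathbb E[b_t\mid\mathcal F_t]\big\|^2dt. \tag{7}
$$

For a fixed dataset, deleting example $i$ changes the drift by at most $1$. The KL divergence between the laws of $Y$ with and without that example is therefore at most $\mu^2/2$. Since the $u_i$ are independent,
$$
I(u_i;\mathcal F_t)\le I(u_i;\mathcal F_t\mid u_{-i})\le\mu^2/2\le1/2.
$$

For a unit vector $v$, the even moments of $\sqrt{d'}\langle v,u_i\rangle$ are at most those of a standard Gaussian. So $\mathbb E\exp(d'\langle v,u_i\rangle^2/4)\le\sqrt2$. Let $D_{i,t}$ be the KL divergence of the law of $u_i$ given $\mathcal F_t$ from its prior. The Donsker–Varadhan inequality gives
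$$
\big\|\mathbb E[a_{i,t}u_i\mid\mathcal F_t]\big\|^2\le\sup_{\|v\|=1}\mathbb E[\langle v,u_i\rangle^2\mid\mathcal F_t]\le\frac4{d'}\big(D_{i,t}+\log\sqrt2\big).
$$
Since $\mathbb ED_{i,t}=I(u_i;\mathcal F_t)\le1/2$, the right side has expectation at most $4/d'$.

The first block of $\tilde x_i/\|\tilde x_i\|$ is $Ru_i/\sqrt{R^2+2}$, and its other two coordinates have joint norm at most $\sqrt2/R$. By Minkowski's inequality, the integrand in (7) is at most $n^2(2/\sqrt{d'}+\sqrt2/R)^2$. Pinsker's inequality gives
$$
\mathrm{TV}(Y,\mathsf W)\le n\mu\big(1/\sqrt{d'}+1/R\big).
$$
A classifier computed from $\mathsf W$ does not depend on $s$, so its test error averaged over the two signs is $1/2$. The claim follows. ∎
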